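# Adaptive Coverage Control with Forgetting Need Not Settle: A Sharp Bound on the Distance Travelled

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the adaptive coverage laws with exponential forgetting of Abdul Razak, Sukumar and Chung, under which the robot velocities tend to zero. We show that this guarantee cannot be improved to convergence of the positions or headings, even when all parameter estimates converge to the true values. For every number of robots and every $\epsilon>0$, we construct an $\mathcal L^2$ coverage problem on a disk, with two polynomial basis functions, in which the robots circle forever and travel more than $t^{1/2-\epsilon}$ by every large time $t$. With undirected consensus, this happens for almost every initial condition near a circle of local optima and the true parameters. With directed or no consensus, it happens for almost every symmetric such initial condition. We also find the exact worst case for smooth basis functions and undirected consensus, among solutions whose cell masses stay bounded below: the distance travelled can eventually exceed a positive non-decreasing function $L_*(t)$ if and only if $\int^\infty (L_*(t)/t)^2dt<\infty$. Two robots and a uniform density attain this bound, for the $\mathcal L^2$ cost with wide sensing functions and for the locational optimization cost.

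## 1 Introduction

Coverage is a basic task in the cooperative control of mobile sensors. A team of robots has to spread over a region according to a density function, using only information from its neighbours. The usual solution moves each robot towards a weighted centroid of its Voronoi cell. See Cortés et al. (2004) and Bullo et al. (2009).

When the density is unknown, it has to be learned during deployment. Schwager et al. (2009) combined the centroid law with an adaptation law for a linearly parameterized density, and Abdul Razak et al. (2018) treated nonholonomic robots. Abdul Razak et al. (2019) gave adaptive laws with exponential forgetting for a cost based on the $\mathcal L^2$ distance. Their Theorem 2 and Remark 5 state that the distance from each robot to its estimated centroid tends to zero, as do its linear and angular velocities. These conclusions leave open whether the robots approach a final configuration, and how far they travel.

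For a known density there is good reason to expect convergence. Bounded gradient curves of analytic functions have finite length (Łojasiewicz 1984). Portales et al. (2024) prove that Lloyd's iterates converge for globally subanalytic densities with compact convex support, which include polynomial densities on a disk. The familiar spiralling gradient curves need a non-analytic cost (Palis and de Melo 1982; Absil et al. 2005). On the estimation side, Aeyels and Sepulchre (1994) study gradient estimators without persistent excitation, with the regressor given as an external signal. In coverage the regressor is produced by the closed loop itself. We know of no earlier example of non-convergent positions under these adaptive coverage laws.

In this work we show that adaptation alone can keep the robots moving forever. The usual Lyapunov function and Hardy's inequality show that the distance $L(t)$ travelled satisfies $\int^\infty(L/t)^2dt<\infty$, with undirected or no consensus, as long as the cell masses stay bounded below. We give three constructions in the other direction.

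1. For any number of robots and narrow sensing functions, two polynomial basis functions give $L(t)\asymp t^{1/2-1/(2k-2)}$ under the $\mathcal L^2$ law, for any chosen integer $k\ge3$ (Theorem 2).
2. For two robots and a uniform density, three explicit cubic basis functions give $L(t)\asymp\log t$ (Theorem 3).
3. In the same setting, with a scalar adaptation gain, three smooth basis functions exceed any prescribed growth that the integral test allows (Theorem 4).

The last two apply to locational optimization and to the $\mathcal L^2$ law with wide sensing functions. All three take place on a disk. With undirected consensus they hold for almost every initial condition near a circle of local optima and the true parameters. From the same positions, robots that knew the density would converge exponentially.

In section 2 we describe the closed loop and prove the upper bound. In section 3 we give a criterion for perpetual drift. Sections 4 and 5 contain the constructions, and section 6 concludes.

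## 2 Problem Formulation

We identify the plane with $\mathbb C$ and let $\mathcal Q$ be the closed unit disk. The robots have positions $P=(p_1,\dots,p_N)$ and Voronoi cells $\mathcal V_j\subset\mathcal Q$. The density is $\phi=\mathcal K^\top a$, where $\mathcal K$ is a known vector of $m$ positive smooth basis functions and $a$ has positive entries. Robot $j$ holds an estimate $\hat a_j$, with error $\tilde a_j=\hat a_j-a$.

We write $f_1\asymp f_2$ if $f_1/f_2$ lies between two positive constants for large $t$, or for small $z$. For functions of time, the constants may depend on the solution.

### 2.1 Coverage Cost

Let $g(q)=e^{-|q|^2/\sigma^2}$ and $0<\gamma<\min\phi$. Up to a constant factor, the $\mathcal L^2$ cost is

$$H(P)=\frac{\sigma^2}{4\gamma}\int_{\mathcal Q}\Big|\phi(q)-\gamma\max_j g(q-p_j)\Big|^2dq .$$

Define

$$\hat\lambda_j(q)=g(q-p_j)\big[\mathcal K(q)^\top\hat a_j-\gamma g(q-p_j)\big],\qquad \hat M_j=\int_{\mathcal V_j}\hat\lambda_j\,dq,$$

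$$\hat C_j=\frac1{\hat M_j}\int_{\mathcal V_j}q\,\hat\lambda_j\,dq,\qquad F_j=\int_{\mathcal V_j}g(q-p_j)\,\mathcal K(q)(q-p_j)^\top dq .$$

We drop the hats when $\hat a_j=a$. By Lemma 1 of Abdul Razak et al. (2019), $\nabla_{p_j}H=\int_{\mathcal V_j}\lambda_j\,(p_j-q)\,dq$. Hence

$$\hat M_j(\hat C_j-p_j)=-\nabla_{p_j}H+F_j^\top\tilde a_j. \tag{1}$$

Locational optimization, with $H=\frac12\sum_j\int_{\mathcal V_j}|q-p_j|^2\phi\,dq$, obeys the same formulas with $g\equiv1$ and $\gamma=0$. We refer to it as the case $\sigma=\infty$.

### 2.2 Robot Model and Adaptive Control Law

The point $p_j$ lies at distance $d>0$ from the wheel axis, so the controller can give it any velocity. The heading $\vartheta_j$ then satisfies $d\,\dot\vartheta_j=\operatorname{Im}(e^{-i\vartheta_j}\dot p_j)$. The closed loop of Abdul Razak et al. (2019, section 4) is

$$\begin{aligned}
\dot p_j&=k_1(\hat C_j-p_j),\\
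\Gamma^{-1}\dot{\tilde a}_j&=-k_2F_j\dot p_j-k_3\Lambda_j\tilde a_j-\zeta\sum_l\omega_{jl}(\tilde a_j-\tilde a_l),\\
\dot\Lambda_j&=-\alpha\Lambda_j+\mathcal K(p_j)\mathcal K(p_j)^\top,\qquad\Lambda_j(0)=0 .
\end{aligned}\tag{2}$$

Each robot obtains $\Lambda_ja$, and hence $\Lambda_j\tilde a_j$, by filtering its measurements. The weight $\omega_{jl}$ is the length of the edge $\mathcal V_j\cap\mathcal V_l$. Unless stated otherwise, the gains $k_1,k_2,k_3,\alpha,\zeta$ are arbitrary positive numbers and $\Gamma$ is an arbitrary symmetric positive definite matrix.

The law without consensus has $\zeta=0$. The directed consensus law uses bounded non-symmetric weights, chosen separately for each parameter.

The original law also has a projection, which keeps the estimates above a bound smaller than every entry of $a$. Our examples stay near $a$, where the projection is inactive, so we omit it.

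### 2.3 Distance Travelled

Let $L_j(t)=\int_0^t|\dot p_j|\,ds$. Following Schwager et al. (2009) and Abdul Razak et al. (2019), put $V=k_2H+\frac12\sum_j\tilde a_j^\top\Gamma^{-1}\tilde a_j$. Equations (1) and (2) give

$$-\dot V=\frac{k_2}{k_1}\sum_j\hat M_j|\dot p_j|^2+k_3\sum_j\tilde a_j^\top\Lambda_j\tilde a_j+\zeta\sum_{j<l}\omega_{jl}|\tilde a_j-\tilde a_l|^2. \tag{3}$$

**Proposition 1.** *Let $\zeta\ge0$. Consider a solution of (2) on $[0,\infty)$ along which all $\hat M_j$ exceed a positive constant. Then*

$$\int_1^\infty\frac{L_j(t)^2}{t^2}\,dt<\infty,\qquad L_j(t)=o(\sqrt t).$$

*Proof.* Since $V\ge0$, equation (3) gives $\int_0^\infty|\dot p_j|^2dt<\infty$. Hardy's inequality (Hardy et al. 1952) gives $\int_0^\infty(L_j/t)^2dt\le4\int_0^\infty|\dot p_j|^2dt$. Finally, $L_j(t)^2/t\le\int_t^\infty(L_j(s)/s)^2ds\to0$. ∎

For diagonal $\Gamma$ the projection only adds a non-positive term to $\dot V$, so Proposition 1 also holds with it.

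Let $P^*$ be the regular polygon $p_j^*=r_*e^{2\pi i(j-1)/N}$, where $0<r_*<1$. We call $\{e^{i\theta}P^*\}$ an *optimal circle* if each of its points is a critical point of $H$ whose Hessian is positive semidefinite with a one-dimensional kernel. Its points are local minimizers. Near it $|\nabla H|^2\asymp H-H(P^*)$, so robots that know $\phi$ converge exponentially to one of its points.

We say that a solution *orbits* if:

- $\tilde a_j\to0$ and $\dot p_j\to0$ for all $j$;
- $P(t)-e^{i\theta(t)}P^*\to0$ for a continuous function $\theta$ with $|\theta(t)|\to\infty$;
- no heading $\vartheta_j$ converges.

Let $\mathcal O=\{(e^{i\theta}P^*,0)\}$, a circle in the space of initial conditions $(P,\tilde a)$. A property holds for *typical solutions* if it holds for all initial conditions in some neighbourhood of $\mathcal O$, apart from a relatively closed set of measure zero. An initial condition is *symmetric* if $p_j=e^{2\pi i(j-1)/N}p_1$ and $\tilde a_j=\tilde a_1$ for all $j$.

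## 3 Drift along an Optimal Circle

Suppose that the robots share an estimation error which none of them can detect at its present position, and which makes the formation turn. The forgetting filter reveals this error only through the turning itself. If the turning speed is of second or higher order in the error, learning is so slow that the total rotation diverges.

**Definition 1.** A *drift family* consists of smooth functions $\bar P(\theta,z)$, $b(\theta,z)\in\mathbb R^m$ and $T(\theta,z)\in\mathbb R$, defined for small $z$ and $2\pi$-periodic in $\theta$, such that:

- **(D1)** $\bar P(\theta,0)=e^{i\theta}P^*$ is an optimal circle, and $b(\theta,0)=0$.
- **(D2)** If $P=\bar P(\theta,z)$ and all errors equal $b(\theta,z)$, then $k_1(\hat C_j-p_j)=iTp_j$ and $\mathcal K(p_j)^\top b=0$ for all $j$.
- **(D3)** At $z=0$, the vectors $\mathcal K(p_j)$ span a hyperplane of $\mathbb R^m$, and $\partial_zb\ne0$.
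- **(D4)** $T=\partial_zT=0$ at $z=0$, and $T\neq0$ for $z\ne0$.

The next theorem is in the spirit of centre manifold reduction (Carr 1981) and of drift along group orbits (Krupa 1990). We give a direct proof, because the closed loop need not be smooth and $T$ may vanish to infinite order.

**Theorem 1.** *Suppose that a drift family exists. For typical solutions of (2) there are functions $\theta(t)$ and $z(t)\neq0$, with $z(t)\to0$, such that the following hold for large $t$, with $T=T(\theta(t),z(t))$.*

1. *$P=\bar P(\theta,z)+O(|T|)$ and $\tilde a_j=b(\theta,z)+O(|T|)$.*
2. *$\dot\theta/T\asymp1$ and $\dot P=O(|T|)$.*
3. *$-\dot V\asymp T^2$.*
4. *If $\int^\infty|T|\,dt=\infty$, then the solution orbits and $L_j(t)\asymp\int^t|T|\,ds$.*

*If all the states $(\bar P,b,\dots,b)$ are symmetric, the exceptional set also has measure zero within the symmetric initial conditions.*

*Proof.* Write (2) as $\dot x=X(x)$, with $x=(P,\tilde a,\Lambda)$. Let $\bar x(\theta,z)$ be the state with positions $\bar P$, common error $b$, and $\Lambda_j=\mathcal K(p_j)\mathcal K(p_j)^\top/\alpha$. By (D2),

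$$X(\bar x)=T\,R,\qquad R=\big(ip_j,\;-k_2\Gamma F_j\,ip_j,\;0\big)_j. \tag{4}$$

*Step 1: regularity.* Near the optimal circle no three robots are collinear. So the bisectors that define a cell are pairwise non-parallel, and each crosses $\partial\mathcal Q$ transversally. An edge is therefore the part of a bisector between the maximum of finitely many smooth functions of $P$ and the minimum of finitely many others.

It follows that edge lengths and edge integrals are Lipschitz in $P$. By the Leibniz rule, cell integrals have Lipschitz derivatives. The weights $\omega_{jl}$ multiply terms that vanish at $\tilde a=0$. Thus $X$ is Lipschitz, it is differentiable at each state $x_0$ with $\tilde a=0$, and

$$DX(x)=DX(x_0)+O(|x-x_0|)\quad\text{almost everywhere.} \tag{5}$$

The matrix $A(\theta)=DX(\bar x(\theta,0))$ is smooth in $\theta$, since the cells rotate rigidly along the optimal circle.

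*Step 2: linearization.* At $\tilde a=0$, variations of $\Lambda$ do not affect the other variables, and they contribute the eigenvalue $-\alpha$. By (1), the variations $\xi$ of $P$ and $\eta$ of $\tilde a$ satisfy

$$M\dot\xi=-H_2\xi+F^\top\eta,\qquad\Gamma^{-1}\dot\eta+F\dot\xi=-S\eta. \tag{6}$$

Here $M=\frac{k_2}{k_1}\operatorname{diag}(M_j)$, $H_2=k_2\nabla^2H$, $F=k_2\operatorname{diag}(F_j)$, and $\Gamma$ acts blockwise. The symmetric matrix $S$ is given by

$$\eta^\top S\eta=\frac{k_3}\alpha\sum_j(\mathcal K(p_j)^\top\eta_j)^2+\zeta\sum_{j<l}\omega_{jl}|\eta_j-\eta_l|^2.$$

Along (6), the non-negative form $\frac12(\xi^*H_2\xi+\eta^*\Gamma^{-1}\eta)$ has derivative $-\dot\xi^*M\dot\xi-\eta^*S\eta$. An eigenvector for a non-zero eigenvalue with non-negative real part would thus have $\xi=0$ and $S\eta=0$. The second equation of (6) would then give $\eta=0$. So all non-zero eigenvalues have negative real part.

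At $z=0$, put $e=\partial_\theta\bar P$, $\xi_0=\partial_z\bar P$ and $n=(\partial_zb,\dots,\partial_zb)$. The kernel of $H_2$ is spanned by $e$. By (D2), (D3) and connectedness of the neighbour graph, the kernel of $S$ is spanned by $n$.

Differentiating (D2) in $z$ gives $H_2\xi_0=F^\top n$. Hence the equilibria of (6) are spanned by $(e,0)$ and $(\xi_0,n)$, and $\ker A$ is spanned by $\partial_\theta\bar x$ and $\partial_z\bar x$. Also $n^\top Fe=0$, so $S\nu=Fe$ for some $\nu$.

System (6) conserves the two functionals

$$\ell_1=e^\top M\xi+\nu^\top(\Gamma^{-1}\eta+F\xi),\qquad\ell_2=n^\top(\Gamma^{-1}\eta+F\xi).$$

They satisfy

$$\ell_1(e,0)=e^\top Me+\nu^\top S\nu>0,\qquad\ell_2(e,0)=0,\qquad\ell_2(\xi_0,n)=n^\top\Gamma^{-1}n+\xi_0^\top H_2\xi_0>0.$$

So their common kernel $\mathcal Y(\theta)$ in the full state space is an invariant complement of $\ker A$, and $A$ is Hurwitz on it.

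At $z=0$ we have $\ell_1(R)=e^\top Me$ and $\ell_2(R)=0$. Therefore

$$R\in\kappa\,\partial_\theta\bar x+\mathcal Y,\qquad\kappa=\frac{e^\top Me}{e^\top Me+\nu^\top S\nu}>0.$$

*Step 3: coordinates.* The bundle $\mathcal Y$ over the circle is orientable, since its complement has a global basis. It therefore has a smooth periodic basis $Y(\theta)$. We take this basis orthonormal for a Lyapunov inner product of $A|_{\mathcal Y}$. The matrix $A_s(\theta)$ of $A|_{\mathcal Y}$ then satisfies $y^\top A_sy\le-3c|y|^2$ for some $c>0$.

Write $x=\bar x(\theta,z)+Y(\theta)y$ and $\varepsilon=|z|+|y|$. By (4) and (5), $X(x)=TR+AYy+O(\varepsilon|y|)$. Hence

$$\dot\theta=\kappa T+O\big(\varepsilon(|T|+|y|)\big),\qquad\dot z=O\big(\varepsilon(|T|+|y|)\big),\qquad\dot y=A_sy+O(|T|+\varepsilon|y|). \tag{7}$$

Also by (5), the vector field in these coordinates differs from $(0,0,A_s(\theta)y)$ by a Lipschitz function with derivative $O(\varepsilon)$.

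Near $\mathcal O$, the function $V-k_2H(P^*)$ is comparable to the squared distance from $\mathcal O$. By (3), solutions that start close to $\mathcal O$ stay close to it, and $\dot P$ stays small. The filter equation gives

$$\Lambda_j-\mathcal K(p_j)\mathcal K(p_j)^\top/\alpha=O\big(e^{-\alpha t}+\sup|\dot P|\big).$$

Given a small $\varepsilon_0$, we can thus choose a time $t_1$ and a neighbourhood of $\mathcal O$ so that $\varepsilon\le\varepsilon_0$ for all $t\ge t_1$. The constants $C$ below do not depend on $\varepsilon_0$.

*Step 4: a dichotomy.* For $t\ge t_1$, (7) and (D4) give

$$\tfrac{d}{dt}|y|\le-2c|y|+C|T|,\qquad|\dot T|\le C\varepsilon_0(|T|+|y|).$$

Put $C_1=1+C/c$ and $\varrho=|y|-C_1|T|$. For small $\varepsilon_0$, these inequalities give $\dot\varrho\le-c\varrho$.

In the open set $\mathcal C=\{|y|<2C_1|T|\}$ we have $\dot T=O(\varepsilon_0|T|)$. So $T$ cannot reach zero there, and $\varrho/|T|$ decreases whenever it is positive. Hence $\mathcal C$ is forward invariant.

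Call a solution *exceptional* if it lies outside $\mathcal C$ for all $t\ge t_1$. This is a closed condition on the initial data. An exceptional solution has

$$2C_1|T|\le|y|\le2\varrho\le2\varepsilon_0e^{-c(t-t_1)}.$$

Then $z\to0$ by (D4). Integrating $\dot z$ from $t$ to $\infty$ gives $\varepsilon\le C\varepsilon_0e^{-c(t-t_1)}$.

*Step 5: the exceptional set has measure zero.* Let $\Delta=(\Delta\theta,\Delta z,\Delta y)$ be the difference of two exceptional solutions. By the Lipschitz bound of Step 3, both $\frac d{dt}|\Delta|$ and $|\Delta\dot z|$ are at most $C\varepsilon_0e^{-c(t-t_1)}|\Delta|$. Since $\Delta z\to0$, Gronwall's inequality yields

$$|\Delta z(t_1)|\le C\varepsilon_0|\Delta(t_1)|. \tag{8}$$

Fix a point of $\mathcal O$. The solution starting there has constant $P$, $\tilde a=0$, and $\Lambda_j=(1-e^{-\alpha t})\mathcal K(p_j)\mathcal K(p_j)^\top/\alpha$. Its variational equation is (6) with $k_3$ replaced by $(1-e^{-\alpha t})k_3$. This still has the constant solution $(\xi_0,n)$.

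Take two initial conditions near this point that differ by $s(\xi_0,n)$, with $s\ne0$. By (5), at time $t_1$ their $(P,\tilde a)$ components differ by $s((\xi_0,n)+o(1))$, where $o(1)\to0$ as the neighbourhood shrinks. Their $\Lambda$ components differ by at most $C|s|$.

At $\bar x(\theta,0)$ the differential of $z$ is $\ell_2/\ell_2(\xi_0,n)$. Therefore $\Delta z(t_1)=s(1+O(\varepsilon_0)+o(1))$, while $|\Delta(t_1)|\le C|s|$. For small $\varepsilon_0$ this is incompatible with (8).

Locally, each line in the direction $(\xi_0,n)$ thus contains at most one exceptional initial condition. By Fubini's theorem and compactness of $\mathcal O$, the exceptional set has measure zero near $\mathcal O$. For a symmetric family this direction lies in the subspace of symmetric initial conditions, so the same argument applies within that subspace.

*Step 6: solutions in $\mathcal C$.* Here $y=O(|T|)$, so statements 1 and 2 follow from (7).

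For statement 3, note that $|\Lambda_j\tilde a_j|^2\le\|\Lambda_j\|\,\tilde a_j^\top\Lambda_j\tilde a_j$. With (2) and (3), this gives $|\dot P|^2+|\dot{\tilde a}|^2\le-C\dot V$. On the other hand,

$$\ell_1(\dot P,\dot{\tilde a})=T\,\big(e^\top Me+O(\varepsilon_0)\big).$$

Hence $T^2\le-C\dot V$.

For the reverse bound, the quantities $\mathcal K(p_j)^\top\tilde a_j$, $\Lambda_j\tilde a_j$ and $\tilde a_j-\tilde a_l$ vanish at $y=0$, so they are $O(|T|)$. The same bound holds for $\dot P$ and $\dot{\tilde a}$. Thus $W=\sum_j\tilde a_j^\top\Lambda_j\tilde a_j$ satisfies

$$\dot W=-\alpha W+\sum_j(\mathcal K(p_j)^\top\tilde a_j)^2+2\sum_j\dot{\tilde a}_j^\top\Lambda_j\tilde a_j=-\alpha W+O(T^2).$$

For small $\varepsilon_0$ we have $|\dot T|\le\alpha|T|/4$, so $W/T^2$ stays bounded. Every term of (3) is therefore $O(T^2)$, which proves statement 3.

In particular $\int^\infty T^2dt<\infty$. As $\dot T$ is bounded, $T\to0$, and so $z\to0$.

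Finally suppose that $\int^\infty|T|\,dt=\infty$. Since $T$ has constant sign, $|\theta(t)|\asymp\int^t|T|\,ds$. Statement 2 gives $L_j=O(|\theta|)$. The reverse bound holds because $p_j-e^{i\theta}p_j^*\to0$.

If $\vartheta_j$ had a limit $\vartheta_\infty$, consider late time intervals on which $\theta$ changes by at most $2\pi$. On these the path of $p_j$ has bounded length. The heading equation would then give $\operatorname{Im}(e^{-i\vartheta_\infty}\Delta p_j)=d\,\Delta\vartheta_j+o(1)\to0$ for the increments over these intervals. This is impossible, since that component of $p_j$ varies by $2r_*+o(1)$ in each revolution. ∎

Put $E=V-k_2H(P^*)$, and let $E_0(\theta,z)$ be its value at $\bar x(\theta,z)$. By (D1), (D3) and statement 1, typical solutions satisfy

$$E_0\asymp z^2,\qquad E=E_0+O(|zT|),\qquad|\tilde a_j|\asymp|z|. \tag{9}$$

**Corollary 1.** *If a drift family has $|T|\asymp|z|^k$ with $k\ge2$, then typical solutions orbit, and*

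$$|\tilde a_j(t)|\asymp t^{-\frac1{2k-2}},\qquad L_j(t)\asymp\begin{cases}\log t,&k=2,\\ t^{\frac12-\frac1{2k-2}},&k>2.\end{cases}$$

*Proof.* By (9) and statement 3, $-\dot E\asymp E^k$. Hence $z^2\asymp E\asymp t^{-1/(k-1)}$ and $|T|\asymp t^{-k/(2k-2)}$. Now apply statement 4. ∎

## 4 $\mathcal L^2$ Coverage with Polynomial Basis Functions

Fix $N\ge1$ and $\gamma>0$. Call a function *invariant* if it is unchanged by rotation through $2\pi/N$.

For a regular polygon centred at the origin with $p_1=re^{i\theta}$, the cell $\mathcal V_1$ is the sector $|\arg q-\theta|\le\pi/N$. For invariant $\psi$, define

$$h_\psi(r,\theta)=\int_{\mathcal V_1}\psi(q)g(q-p_1)\,dq,\qquad G(r)=\frac\gamma2\int_{\mathcal V_1}g(q-p_1)^2dq.$$

If all robots use the same invariant estimate $\hat\phi$, then

$$\hat M_1(\hat C_1-p_1)=\frac{\sigma^2}2\,\nabla_{p_1}\big(h_{\hat\phi}-G\big), \tag{10}$$

because the contributions of the two moving sides of the sector cancel.

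### 4.1 Choice of the Optimal Circle

**Lemma 1.** *For all sufficiently small $\sigma$, there is a radial polynomial density $\phi_0\ge1+\gamma$ with an optimal circle of radius $r_*$, such that $U=h_{\phi_0}-G$ satisfies*

$$U'(r_*)=0,\qquad U''(r_*)<0,\qquad G'(r_*)\ne0.$$

*Proof.* Take $\phi_0=1+\gamma+\beta|q|^2-|q|^4$ with $1\le\beta\le1.1$. As $\sigma\to0$, the function $U/(\pi\sigma^2)$ tends to $\phi_0-\gamma/4$ in $C^2([0.5,0.9])$, uniformly in $\beta$. So $U$ has a critical point $r_*$ near $\sqrt{\beta/2}$, continuous in $\beta$, with $-U''(r_*)$ of order $\sigma^2$.

As $\beta$ varies, $r_*$ covers an interval. With the sector fixed, $G$ is analytic on $\mathbb R$, positive, and tends to zero at infinity. Its critical points are therefore isolated, and we can choose $\beta$ with $G'(r_*)\ne0$.

By (10), the polygons of radius $r_*$ are critical points of $H$. Put $A_r=-\frac{\sigma^2}2U''(r_*)$. For $N=1$ the Hessian has eigenvalues $A_r$ and $0$, as required.

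For $N\ge2$, displace robot $j$ by $\xi_j$, with radial and tangential components $u_j,v_j$. Indices are cyclic. A point $q$ on the edge between cells $j$ and $j+1$ has normal displacement

$$\frac{(q-p_j)\cdot\xi_j-(q-p_{j+1})\cdot\xi_{j+1}}{|p_j-p_{j+1}|}.$$

Differentiating $\nabla H$ therefore gives

$$\xi^\top\nabla^2H\,\xi=\sum_j(A_ru_j^2+A_tv_j^2)-\sum_j\int_0^1\big[c_1(u_j-u_{j+1})+c_2(v_j+v_{j+1})\big]^2d\mu(s).$$

Here $c_1=s\cos\frac\pi N-r_*$, $c_2=s\sin\frac\pi N$, and $d\mu=\lambda_1(se^{i\pi/N})\,ds/|p_1^*-p_2^*|$. The first sum is the derivative with the cells held fixed. It has no mixed terms, by reflection symmetry.

Rotation invariance gives $A_t=4\int c_2^2\,d\mu$. The cyclic identity

$$\sum_j\big[c_1(u_j-u_{j+1})+c_2(v_j+v_{j+1})\big]^2+\sum_j\big[c_1(u_j+u_{j+1})+c_2(v_j-v_{j+1})\big]^2=4\sum_j(c_1^2u_j^2+c_2^2v_j^2)$$

then turns the Hessian form into

$$\Big(A_r-4\int c_1^2\,d\mu\Big)\sum_ju_j^2+\sum_j\int\big[c_1(u_j+u_{j+1})+c_2(v_j-v_{j+1})\big]^2d\mu .$$

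The number $A_r$ is of order $\sigma^4$, while $\mu$ has positive density of size $O(e^{-r_*^2\sin^2(\pi/N)/\sigma^2})$. For small $\sigma$ the first coefficient is positive. The form is then non-negative, and it vanishes only if $u=0$ and all $v_j$ are equal. ∎

### 4.2 Choice of the Basis Functions

The measurements depend on point values of the basis functions, while the motion depends on their integrals. The next lemma shows that these can be prescribed independently.

**Lemma 2.** *Let $t,t_0,\dots,t_k$ be real trigonometric polynomials of period $2\pi/N$. There is an invariant real polynomial $\psi$ with*

$$\psi(r_*e^{i\theta})=t(\theta),\qquad\partial_r^lh_\psi(r_*,\theta)=t_l(\theta)\quad(0\le l\le k).$$

*Proof.* It suffices to treat one frequency $n\ge0$, a multiple of $N$. Take $\psi=\operatorname{Re}(f(|q|^2)q^n)$, with $f$ a complex polynomial. Then $h_\psi=\operatorname{Re}(e^{in\theta}J_f(r))$, where

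$$J_f(r)=\int_{q\in\mathcal Q,\ |\arg q|\le\pi/N}f(|q|^2)\,q^ng(q-r)\,dq.$$

We must show that the linear functionals $f(r_*^2),J_f(r_*),\dots,J_f^{(k)}(r_*)$ are independent. Suppose that $cf(r_*^2)+\sum_lc_lJ_f^{(l)}(r_*)=0$ for all $f$.

The ratio $\partial_r^lg(q-r)/g(q-r)$ is a polynomial of degree exactly $l$ in $\operatorname{Re}q$. So the sum over $l$ equals $\int_0^1f(s^2)s^{n+1}e^{-(s^2+r_*^2)/\sigma^2}I(s)\,ds$, where

$$I(s)=\int_{-\pi/N}^{\pi/N}e^{inx}\,\Pi(s\cos x)\,e^{2r_*s\cos x/\sigma^2}dx,$$

and the polynomial $\Pi$ is zero only if all $c_l$ are zero.

Polynomials in $s^2$ are dense in $C([0,1])$, and a point mass cannot cancel a density. Hence $c=0$ and $I=0$ on $[0,1]$. As $I$ is entire, it vanishes identically.

If $\Pi\ne0$, divide $I(s)$ by $s^{\deg\Pi}\int_{-\pi/N}^{\pi/N}e^{2r_*s\cos x/\sigma^2}dx$. As $s\to+\infty$ the weight concentrates at $x=0$, so the quotient tends to the leading coefficient of $\Pi$. This contradicts $I\equiv0$. ∎

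**Theorem 2.** *Let $N\ge1$ and $\gamma>0$, and let $\sigma$ be sufficiently small. For each integer $k\ge3$ there are two polynomial basis functions, positive on $\mathcal Q$, with $a=(\frac12,\frac12)$ and $\phi>\gamma$, for which the $\mathcal L^2$ cost has an optimal circle and the following holds. For all gains, typical solutions of (2) orbit, with*

$$L_j(t)\asymp t^{\frac12-\frac1{2k-2}},\qquad|\tilde a_j(t)|\asymp t^{-\frac1{2k-2}}.$$

*With directed consensus or no consensus, the same holds for almost every symmetric initial condition near $\mathcal O$.*

*Proof.* Take $\phi_0$ from Lemma 1 and write $z=r-r_*$. By Lemma 2 there is an invariant polynomial $\chi$ which vanishes on $|q|=r_*$ and satisfies

$$h_\chi=-\frac{\cos N\theta}N\,z^k+O(z^{k+1}).$$

Put $\phi=\phi_0+\epsilon\chi$. By (10), the polygons of radius $r_*$ are still critical, so the Hessian still vanishes on $\partial_\theta(e^{i\theta}P^*)$. For small $\epsilon>0$ its other eigenvalues remain positive, and $\phi>\gamma$. Thus the optimal circle persists.

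Define

$$v=2+\sin N\theta,\qquad w=\frac\epsilon N\Big(2\cos N\theta+\frac14\sin2N\theta\Big),$$

so that $w'=\epsilon(\frac12-v\sin N\theta)$. By Lemma 2, choose an invariant polynomial $\psi$ with

$$\psi(r_*e^{i\theta})=\frac{U''(r_*)}{G'(r_*)}\,v(\theta)\,\phi_0(r_*),\qquad h_\psi=w(\theta)z^{k-1}+O(z^k).$$

Take $\mathcal K=(\phi+\delta\psi,\ \phi-\delta\psi)$, with $\delta>0$ so small that both entries are positive on $\mathcal Q$.

Let $\bar P(\theta,z)$ be the regular polygon with $p_1=(r_*+z)e^{i\theta}$. Put $\rho=\psi(p_1)/\phi(p_1)$, and define $b$ by

$$\mathcal K^\top b=\beta\,(\psi-\rho\phi),$$

with a scalar $\beta$ to be chosen. This error vanishes at every robot.

In (10), the coefficients $\beta$ and $\rho$ are held fixed when differentiating. The radial velocity is zero when

$$\partial_r(h_\phi-G)+\beta\,(\partial_rh_\psi-\rho\,\partial_rh_\phi)=0.$$

Since $k\ge3$, the first term is $U''(r_*)z+O(z^2)$. Since $\partial_rh_\phi=G'$ at $z=0$, the coefficient of $\beta$ is $-U''(r_*)v+O(z)$. So the equation has a smooth solution $\beta=z/v+O(z^2)$.

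The tangential velocity is a positive smooth multiple of

$$(1-\beta\rho)\,\partial_\theta h_\phi+\beta\,\partial_\theta h_\psi=\Big(\epsilon\sin N\theta+\frac{w'}v\Big)z^k+O(z^{k+1})=\frac{\epsilon}{2v}\,z^k+O(z^{k+1}).$$

By symmetry, all robots turn at the same angular speed $T$, and $T/z^k\asymp1$. This proves (D1), (D2) and (D4). The vectors $\mathcal K(p_j)\in\mathbb R^2$ are equal and non-zero, and $\partial_z\beta\ne0$, which gives (D3). Corollary 1 now applies.

From a symmetric initial condition the solution stays symmetric, so the consensus term vanishes whatever its weights. The same function therefore solves the laws with directed consensus and with no consensus. It is their only solution by Gronwall's inequality, since the consensus term is bounded by a constant times the distance from the symmetric states. The last assertion of Theorem 1 completes the proof. ∎

*Remark 1.* For $N=1$ every initial condition is symmetric. The conclusions of Theorem 2 of Abdul Razak et al. (2019) therefore cannot be strengthened to convergence of the position or heading, even for a single robot and even after discarding a null set of initial conditions. For each $N$, the exponent $\frac12$ in Proposition 1 cannot be lowered for polynomial basis functions.

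## 5 Two Robots Covering a Uniform Density

Let $N=2$ and $\phi\equiv1+\gamma$, recalling that $\gamma=0$ when $\sigma=\infty$. Let $B:[0,1]\to\mathbb C$ be a profile with $|B|<2$ such that $B(|q|)$ is smooth in $q$. We use the positive basis functions

$$\mathcal K^l(q)=1+\tfrac12\operatorname{Re}\big(e^{-2\pi il/3}B(|q|)\,q\big),\qquad a^l=\tfrac{1+\gamma}3,\qquad l=0,1,2. \tag{11}$$

The errors in the estimated density have the form

$$\tilde\phi_{c,w}(q)=c+\operatorname{Re}\big(\bar wB(|q|)\,q\big),\qquad c\in\mathbb R,\ w\in\mathbb C.$$

The corresponding parameter error has entries $\frac c3+\frac43\operatorname{Re}(\bar we^{2\pi il/3})$. Rotating $\tilde\phi_{c,w}$ replaces $w$ by $e^{i\theta}w$, and this preserves the Euclidean norm of the parameter error.

### 5.1 Rotating Configurations

Suppose both robots have the error $\tilde\phi_{c,w}$. We look for $P$ and a real $\Omega$ with

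$$\hat C_j-p_j=i\Omega p_j\quad(j=1,2),\qquad\operatorname{Im}(p_1-p_2)=0. \tag{12}$$

Put $r_0=4/(3\pi)$, and note that $r_0^2<\frac14$. Define real numbers $x_l,y_l$ by

$$x_l+iy_l=(l+2)\,w\int_0^1\overline{B(r)}\,r^{l+1}dr,\qquad l=1,2.$$

**Lemma 3.** *There is $\sigma_0=\sigma_0(\gamma)$ such that the following holds for $\sigma_0\le\sigma\le\infty$. There is an optimal circle, with $P^*=(r_*,-r_*)$ and $r_*<\frac12$. For small $(c,w)$, system (12) has a unique solution near $(P^*,0)$. It is smooth in $(c,w,\sigma^{-2})$ and satisfies*

$$\Omega(c,0)=0,\qquad\Omega(c,-w)=\Omega(c,w),\qquad p_2(c,w)=-p_1(c,-w).$$

*For $\sigma=\infty$ and $c=0$,*

$$|p_1|=r_0+s+O(|w|^2),\qquad\Omega=-sy_1+\tfrac14y_2(3s-x_1)+O(|w|^3),\qquad s=\frac{x_2/4-r_0^2x_1}{1-3r_0^2}. \tag{13}$$

*Proof.* First let $\sigma=\infty$ and $c=0$. Let the bisector be $\operatorname{Re}q=s$, with $s$ arbitrary for now. Write $O_n$ for terms of order $n$ in $(s,w)$. On the right-hand cell, the integrals of $1$, $\operatorname{Re}q$ and $\operatorname{Im}q$ against $1+\tilde\phi_{0,w}$ are, respectively,

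$$\frac\pi2-2s+\frac23x_1+O_2,\qquad\frac23+\frac\pi8x_2+O_2,\qquad\frac\pi8y_2-\frac23sy_1+O_3.$$

Hence

$$\begin{aligned}
\operatorname{Re}\hat C_1&=r_0+3r_0^2s-r_0^2x_1+\tfrac14x_2+O_2,\\
\operatorname{Im}\hat C_1&=\tfrac14y_2-r_0sy_1+\tfrac14r_0y_2(3s-x_1)+O_3.
\end{aligned}\tag{14}$$

By symmetry, $\hat C_2(s,w)=-\hat C_1(-s,-w)$.

At $w=0$ the centroids depend on $P$ only through the bisector, so the derivative $DC$ has rank at most two. Rotation gives it the eigenvalue $1$. By (14), translation along the real axis gives it the eigenvalue $3r_0^2<1$. The Hessian $\frac\pi2(I-DC)$ thus has one zero eigenvalue and three positive ones.

The linearization of (12) in $(P,\Omega)$ is invertible. Indeed, pairing it with the rotation vector shows that an element of its kernel has no $\Omega$ component. That element is then a rotation, which the last equation of (12) excludes.

The weights $\hat\lambda_j$ are smooth in $\sigma^{-2}$ and equal $1+\tilde\phi_{c,w}$ at $\sigma^{-2}=0$. The implicit function theorem therefore solves (12) at $c=w=0$ for large $\sigma$. Uniqueness and the symmetries $q\mapsto\bar q$ and $q\mapsto-q$ give $\Omega=0$ and $P=(r_*,-r_*)$. The three positive Hessian eigenvalues persist, so we obtain an optimal circle.

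The implicit function theorem now applies at each such $\sigma$ for small $(c,w)$. The same two symmetries give the stated identities.

Finally, (12) gives $p_j=\hat C_j/(1+i\Omega)$ and

$$\Omega=\frac{\operatorname{Im}(\hat C_1-\hat C_2)}{\operatorname{Re}(\hat C_1-\hat C_2)},\qquad s=\tfrac12\operatorname{Re}(p_1+p_2).$$

Substituting (14) yields (13). ∎

### 5.2 An Explicit Example

**Theorem 3.** *Let $B(r)=1+i(r^2-r_0^2)$, so that the basis functions (11) are cubic polynomials. Let $\sigma=\infty$, or let $\sigma$ be sufficiently large in terms of $\gamma$. For all gains, typical solutions of (2) orbit, with*

$$L_j(t)\asymp\log t,\qquad|\tilde a_j(t)|\asymp t^{-1/2}.$$

*Proof.* Let $P(c,w)$ solve (12), and impose $\tilde\phi_{c,w}(p_j)=0$ for $j=1,2$. At the origin these equations have the independent linear parts $c\pm r_*\operatorname{Re}(\bar wB(r_*))$. Their solutions thus form a smooth curve with

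$$c=O(z^2),\qquad w=izB(r_*)+O(z^2).$$

Rotating this curve through $\theta$ gives a family satisfying (D1) and (D2), with $T=k_1\Omega=O(z^2)$. The vectors $\mathcal K(p_1)$ and $\mathcal K(-p_1)$ are independent because $B(r_*)\ne0$, so (D3) holds.

For $\sigma=\infty$ we have $B(r_0)=1$. To first order, $y_1=y_2=z$ and $x_l=d_lz$, where $d_1=\frac35-r_0^2$ and $d_2=\frac23-r_0^2$. By (13),

$$\Omega=-\frac14\Big(d_1+\frac{d_2/4-r_0^2d_1}{1-3r_0^2}\Big)z^2+O(z^3).$$

The bracket is positive, since $d_2>d_1>0$ and $r_0^2<\frac14$. By continuity, the coefficient of $z^2$ remains non-zero for large $\sigma$. So (D4) holds, and Corollary 1 applies with $k=2$. ∎

*Remark 2.* This example needs no tuning within the family (11). The coefficient of $z^2$ depends continuously on $B$ in the uniform norm, so every smooth profile close to this one gives the same behaviour.

### 5.3 The Exact Bound

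We first show that the turning speed can be prescribed exactly.

**Lemma 4.** *After enlarging $\sigma_0(\gamma)$, let $\sigma_0\le\sigma\le\infty$. Let $\tau$ be a smooth even function near $0$, positive for $z\ne0$, with $\tau(0)=\tau''(0)=0$. Then some profile $B$ admits a drift family with $T(\theta,z)=k_1\tau(z)$, obtained by rotating a single curve.*

*Proof.* Set $c=0$. Since $\Omega$ is even in $w$ and vanishes at $0$, we can write

$$\Omega\big(z(1+iv)\big)=z^2\Psi(z,v),$$

with $\Psi$ smooth and even in $z$.

For $B\equiv1$, reflection symmetry gives $\Psi(0,0)=0$. By (13), $\partial_v\Psi(0,0)<0$ and $\partial|p_1|/\partial\operatorname{Re}w>0$ at $w=0$ when $\sigma=\infty$. We enlarge $\sigma_0$ so that both inequalities persist.

Let $I=[r_*-\delta,r_*+\delta]$. Let $\mathcal B$ be the closed convex set of continuous profiles with $|B|\le1$ and $B=1$ outside $I$.

Replacing the profile $1$ by $B\in\mathcal B$ changes each scalar cell integral by a term

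$$\operatorname{Re}\Big(\bar w\int_I(B(r)-1)\,\Phi(r,P)\,dr\Big).$$

Here $\Phi$ is smooth, since the bisector crosses the circles of radius $r\in I$ transversally. This term is smooth in $(P,w)$. In every $C^n$ norm it is $O(\delta)$ and depends continuously on $B$.

Consequently (12) has smooth solutions on a fixed ball in $w$, with the symmetries of Lemma 3. They depend continuously on $B$. As $\delta\to0$, they tend in $C^4$ to the solutions for $B\equiv1$, uniformly over $\mathcal B$.

Choose $z_0$ small, and then $\delta$ small. For every $B\in\mathcal B$, the equation

$$\Psi(z,v)=\tau(z)/z^2$$

has a unique small solution $v(z)$ on $|z|\le z_0$. This solution is smooth and even. Put

$$w(z)=z(1+iv(z)),\qquad r(z)=|p_1(w(z))|.$$

Then $\Omega(w(z))=\tau(z)$ and $r(0)=r_*$. Moreover $r'$ exceeds a positive constant independent of $\delta$ and $B$. So the range of $r$ contains $I$, and we may define a smooth function $B^\sharp$ on $I$ by

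$$B^\sharp(r(z))=i\,(1+iv(z))\,\overline{p_1(w(z))}.$$

Since $r_*<\frac12$ and $v$ is small, $|B^\sharp|\le1$.

Fix a smooth cutoff $\chi$ with $0\le\chi\le1$, supported in $I$ and equal to $1$ near $r_*$. The map

$$B\longmapsto1+\chi\,(B^\sharp-1)$$

is continuous from $\mathcal B$ to itself. Its image is bounded in $C^1$, and so is relatively compact. By Schauder's fixed point theorem it has a fixed point $B$. This profile is smooth and equals $1$ near $0$.

For this profile and small $z$,

$$\tilde\phi_{0,w(z)}(p_1)=\operatorname{Re}\big(iz(1+v^2)|p_1|^2\big)=0.$$

Since $w(z)$ is odd, $p_2(w(z))=-p_1(w(-z))$, and so the error vanishes at $p_2$ as well. Also $B(r_*)\ne0$, which gives (D3) as before. Rotating the curve through $\theta$ gives the required family. ∎

**Theorem 4.** *Let $N=2$, $\phi\equiv1+\gamma$ and $\sigma_0(\gamma)\le\sigma\le\infty$. Let $L_*$ be positive and non-decreasing on $[1,\infty)$, with*

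$$\int_1^\infty\frac{L_*(t)^2}{t^2}\,dt<\infty. \tag{15}$$

*Let $\epsilon_*$ be positive and non-increasing on $[1,\infty)$, with limit zero. There are three positive $C^\infty$ basis functions such that, for all gains with $\Gamma$ a multiple of the identity, typical solutions of (2) orbit and*

$$\frac{L_j(t)}{L_*(t)}\to\infty,\qquad\frac{|\tilde a_j(t)|}{\epsilon_*(t)}\to\infty\qquad(j=1,2).$$

*Proof.* By (15) and monotonicity, the numbers $l_n=e^{-n/2}L_*(e^n)$ are square summable. So are the numbers $l_n'=\sum_{J\ge0}2^{-J}l_{n+J}$. We can therefore choose a square summable sequence $(f_n)_{n\ge1}$ with

$$f_n/l_n'\to\infty,\qquad f_n\ge\frac1n,\qquad f_n^2\ge\epsilon_*(e^{(n-1)/2})-\epsilon_*(e^{n/2}).$$

In particular, $f_n/l_{n+J}\to\infty$ for every fixed $J\ge0$.

Let $\beta\ge0$ be smooth and compactly supported, with $\beta\ge1$ on $[0,1]$. For $u\ge1$, put

$$f(u)=\sum_nf_n\,\beta(u-n),\qquad Z(u)=\Big(\int_u^\infty f^2\Big)^{1/2}.$$

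The function $f$ is square integrable, all its derivatives are bounded, and $f(u)\ge1/u$. Define $\tau(0)=0$ and

$$\tau(\pm Z(u))=e^{-u/2}f(u).$$

For $z=Z(u)$ we have $\frac d{dz}=-\frac{2Z}{f^2}\frac d{du}$. By induction, each derivative of $\tau$ is $e^{-u/2}$ times a polynomial in $Z$, $1/f$, $f$ and the derivatives of $f$. It therefore tends to zero as $z\to0$. Thus $\tau$ is smooth, with all derivatives zero at $0$. Take the basis given by Lemma 4.

Since $\Gamma$ is scalar and the family is obtained by rotation, $E_0$ depends only on $z$. It is smooth, with a non-degenerate minimum at $0$.

Along a typical solution, define $u(t)$ by $E(t)=E_0(\pm Z(u))$, using the sign of $z(t)$. By (9), $Z(u)=|z|+O(\tau(z))$. As $\tau'(0)=0$, this gives

$$T\asymp\tau(Z(u))=e^{-u/2}f(u).$$

We also have $-\frac d{du}E_0(\pm Z(u))\asymp f(u)^2$. Statement 3 of Theorem 1 thus becomes $f^2\dot u\asymp e^{-u}f^2$. Hence $\dot u\asymp e^{-u}$, and $u=\log t+O(1)$.

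It follows that

$$\int^t|T|\,ds\asymp\int^{u(t)}e^{v/2}f(v)\,dv\to\infty.$$

So the solution orbits, and $L_j(t)$ is comparable to this integral.

Put $n=\lfloor u(t)\rfloor-1$. The last integral is at least $e^{n/2}f_n$. For some fixed $J$ we have $t\le e^{n+J}$, and so $L_*(t)\le e^{(n+J)/2}l_{n+J}$. Therefore $L_j/L_*\to\infty$.

Finally, for large $t$,

$$|\tilde a_j|^2\asymp Z(u)^2\ge\sum_{n\ge\lceil2\log t\rceil}f_n^2\ge\epsilon_*(t).$$

Since $\epsilon_*\to0$, this proves the last claim. ∎

*Remark 3.* The cell masses are bounded below in Theorem 4. Together with Proposition 1, this shows that (15) is necessary and sufficient for $L_*$ to be eventually exceeded by such a solution. For instance, $\sqrt t/(\log t)^\beta$ can be eventually exceeded exactly when $\beta>\frac12$.

*Remark 4.* In all our examples the smallest eigenvalue of $\sum_j\Lambda_j$ tends to zero, by (D3). The estimates nevertheless converge to the true parameters. Theorem 4 shows that this convergence can be slower than any prescribed rate.

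## 6 Conclusion

We have shown that adaptive coverage with exponential forgetting can keep robots circling forever, although their velocities and parameter errors tend to zero. For the $\mathcal L^2$ law, two polynomial basis functions bring the distance travelled arbitrarily close to $\sqrt t$ in exponent, for any number of robots. For smooth basis functions and undirected consensus, the bound given by the Lyapunov function and Hardy's inequality is exact.

The examples use a disk with a circle of locally optimal configurations. They do not decide whether the positions converge for generic problems, or for the Gaussian basis functions used in experiments.
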